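\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\Reg}{\bE[\mathrm{Regret}(T)]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Rate-Distortion Regret Bound for
Thompson Sampling with Infinite Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the Bayesian regret bound of Gouverneur,
Rodr\'iguez-G\'alvez, Oechtering, and Skoglund~\cite{infinite} for Thompson
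Sampling with infinite action spaces. Their argument, like that of Dong and
Van Roy~\cite{dong}, partitions the action space and uses a two-point lemma to
select representatives in every cell. We show that no selection is needed. If
each representative is drawn from the posterior restricted to its cell, the
compressed algorithm has the same law as Thompson Sampling, and the required
comparison follows from the law of total probability. The theorem is obtained
with the same constants and no additional assumptions. We also recover the
bounds of~\cite{infinite} for linear bandits.
\end{abstract}

\begin{IEEEkeywords}
Thompson Sampling, Bayesian regret, information ratio, rate-distortion,
linear bandits.
\end{IEEEkeywords}

\section{Introduction}

In a bandit problem, an agent learns about its environment only through the
rewards of the actions it tries. Its \emph{regret} is the reward it loses by
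not knowing the best action from the start. Thompson Sampling
(TS)~\cite{thompson} plays, in each round, an action drawn from the posterior
distribution of the best action $A^\star$.

Russo and Van Roy~\cite{russo} bounded the regret of TS over $T$ rounds by
$\sqrt{\Gamma T\,\ent(A^\star)}$, where $\Gamma$ bounds the
\emph{information ratio}. Because $\ent(A^\star)$ can be large, Dong and
Van Roy~\cite{dong} replaced it by the entropy of a quantization, at an
additive cost $\varepsilon T$. They compare TS with a \emph{one-step
compressed} algorithm, whose construction rests on a two-point lemma: for any
two functions and any distribution, there is a distribution on two points
under which neither function has a larger mean. Gouverneur et
al.~\cite{chained,infinite} extended that lemma from finite to general spaces,
and in~\cite[Theorem~1]{infinite} they deduced the regret bound for infinite
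action spaces. Most of their proof is the lemma, which is shown by a case
distinction and a contradiction involving a double integral. The lemma is then
applied to the reward and the information gain in every cell, following
\cite[Appendix~A]{dong}.

In this work, we remove both the lemma and the cell-by-cell comparison. One can
sample from the posterior by first sampling a cell and then sampling within it,
so TS is already a compressed algorithm. The whole proof consists of this
observation (Proposition~\ref{prop:resample}) and the Cauchy--Schwarz argument
of~\cite{russo} (Theorem~\ref{thm:main}). The latter step is shared
with~\cite{dong,infinite} and is not new.

Several earlier ideas are close to ours. In~\cite[Appendix~B.1]{chained}, a
posterior draw is used at the coarsest level of a chain of partitions, where
there is a single cell, while the finer levels rely on the two-point lemma. In
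reinforcement learning, surrogate environments have been chosen by optimization
within a cell~\cite{moradipari} and as posterior means over a cell~\cite{qi}.
For convex bandits, \cite{bakhtiari,li} pass from a variance-based information
ratio to regret by covering the class of losses. Probability matching to a
near-optimal target is the satisficing TS of~\cite{satisficing}, and drawing
representatives at random is the idea behind Shannon's random codes. We are not
aware of an earlier proof of~\cite[Theorem~1]{infinite} by resampling within
cells.

\section{Preliminaries}

\subsection{General Notation}
Entropy and mutual information are written $\ent$ and $\mi$, and logarithms are
natural. As is implicit in~\cite{infinite}, all sets and maps are measurable,
posterior distributions exist, and the rewards whose expectations we take are
integrable. Relations between conditional quantities hold almost surely.

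\subsection{Problem setup}
An unknown parameter $\Theta\in\cO$ is drawn from a known prior. Under the
parameter $\theta$, an action $a\in\cA$ yields a real reward with a known
distribution of mean $\mu(a,\theta)$. For a random action $A$, we write $R(A)$
for a reward drawn, with fresh noise, from the distribution attached to
$(A,\Theta)$. Let $\pi_\star(\theta)$ be a maximizer of $\mu(\cdot,\theta)$,
and let $A^\star\coloneqq\pi_\star(\Theta)$.

In round $t$, the agent knows the history $H^t\coloneqq(A_s,R(A_s))_{s<t}$,
plays $A_t$, and observes $R(A_t)$. Its Bayesian regret is
\[
  \Reg\coloneqq\sum_{t=1}^T\bE[R(A^\star)-R(A_t)].
\]

\subsection{Thompson Sampling algorithm}
TS draws $\hat\Theta_t$ from the posterior of $\Theta$ given $H^t$ and plays
$A_t=\pi_\star(\hat\Theta_t)$. We use only one property of this rule:
\emph{given $H^t$, the action $A_t$ is independent of $\Theta$ and has the same
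law as $A^\star$.}

\subsection{Notations Specific to Bandit Problems}
The symbols $\bP_t$, $\bE_t$, and $\mi_t$ denote probability, expectation, and
mutual information under the conditional law given $H^t$. In particular,
$\bE[\mi_t(X;Y)]=\mi(X;Y\mid H^t)$.

\section{Information ratio and Compressed TS}

We recall the objects that appear in~\cite[Theorem~1]{infinite}. Given a
partition of $\cA$ into nonempty cells $\cA_1,\dots,\cA_K$, let
$A^\star_\varepsilon$ and $A_{t,\varepsilon}$ be the indices of the cells
containing $A^\star$ and $A_t$. The partition has \emph{distortion at most
$\varepsilon$} if
\begin{equation}\label{eq:partition}
  \mu(\pi_\star(\theta),\theta)-\mu(a,\theta)\le\varepsilon
\end{equation}
whenever $a$ and $\pi_\star(\theta)$ lie in the same cell. This is the
condition of~\cite{infinite}, written so that $\pi_\star$ need not be
one-to-one.

A \emph{sampling function} is a random map $\phi_t:\{1,\dots,K\}\to\cA$ that is
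independent of $(\Theta,A_t)$ given $H^t$. It defines a compressed target and a
compressed action,
\[
  \tilde A^\star_t\coloneqq\phi_t(A^\star_\varepsilon),\qquad
  \tilde A_t\coloneqq\phi_t(A_{t,\varepsilon}).
\]
These variables serve only in the analysis, and the history is always generated
by TS. The one-step regrets and information gains are
\begin{align*}
  \Delta_t&\coloneqq\bE_t[R(A^\star)-R(A_t)],\\
  \tilde\Delta_t&\coloneqq\bE_t[R(\tilde A^\star_t)-R(\tilde A_t)],\\
  G_t&\coloneqq\mi_t(A^\star_\varepsilon;A_t,R(A_t)),\\
  \tilde G_t&\coloneqq\mi_t(A^\star_\varepsilon;\tilde A_t,R(\tilde A_t)).
\end{align*}
The \emph{compressed information ratio} is
$\tilde\Gamma_t\coloneqq\tilde\Delta_t^2/\tilde G_t$, with $0/0=0$ and
$x/0=\infty$ for $x>0$. The two requirements
of~\cite[Proposition~2]{infinite} on the compressed variables are
\begin{equation}\label{eq:requirements}
  \Delta_t\le\varepsilon+\tilde\Delta_t
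  \qquad\text{and}\qquad
  \tilde G_t\le G_t.
\end{equation}

\section{Main Results}

We first show that the requirements~\eqref{eq:requirements} can always be met.
This is the step for which~\cite{dong,infinite} use the two-point lemma.

\begin{proposition}\label{prop:resample}
Suppose that the partition satisfies~\eqref{eq:partition}. Given $H^t$, draw
\begin{equation}\label{eq:resample}
  \phi_t(k)\sim\bP_t[A^\star\in\cdot\mid A^\star\in\cA_k],
  \quad k=1,\dots,K,
\end{equation}
independently of each other and of $(\Theta,A_t)$, using a fixed point of
$\cA_k$ if that cell has posterior probability zero.
Then~\eqref{eq:requirements} holds, with $\tilde G_t=G_t$.
\end{proposition}

\begin{proof}
Condition on $H^t$. The action $\tilde A_t$ is a function of $(\phi_t,A_t)$, so
it is independent of $\Theta$. For every $\cB\subseteq\cA$,
\begin{align*}
  \bP_t[\tilde A_t\in\cB]
  &=\sum_{k=1}^K\bP_t[A^\star\in\cA_k]\,\bP_t[\phi_t(k)\in\cB]\\
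  &=\bP_t[A^\star\in\cB]=\bP_t[A_t\in\cB].
\end{align*}
Hence $(\Theta,\tilde A_t,R(\tilde A_t))$ and $(\Theta,A_t,R(A_t))$ have the
same law. It follows that $\tilde G_t=G_t$ and
\begin{equation}\label{eq:gap}
  \Delta_t-\tilde\Delta_t
  =\bE_t[\mu(A^\star,\Theta)-\mu(\tilde A^\star_t,\Theta)].
\end{equation}
Since $\tilde A^\star_t$ lies in the cell of $A^\star$, the right-hand side is
at most $\varepsilon$ by~\eqref{eq:partition}.
\end{proof}

The next statement is~\cite[Theorem~1]{infinite}.

\begin{theorem}\label{thm:main}
For $t=1,\dots,T$, let $\tilde A^\star_t$ and $\tilde A_t$ be any random
actions satisfying~\eqref{eq:requirements}, for instance those of
Proposition~\ref{prop:resample}. If
$\frac1T\sum_{t=1}^T\bE[\tilde\Gamma_t]\le\tilde\Gamma<\infty$, then TS
satisfies
\[
  \Reg\le\sqrt{\tilde\Gamma\,T\,\ent(A^\star_\varepsilon)}+\varepsilon T.
\]
\end{theorem}

\begin{proof}
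Each $\tilde\Gamma_t$ is finite almost surely, so~\eqref{eq:requirements} gives
$\Delta_t\le\varepsilon+(\tilde\Gamma_tG_t)^{1/2}$. Sum over $t$, take
expectations, and apply the Cauchy--Schwarz inequality:
\[
  \Reg\le\varepsilon T+
  \Big(\sum_{t=1}^T\bE[\tilde\Gamma_t]\Big)^{1/2}
  \Big(\sum_{t=1}^T\bE[G_t]\Big)^{1/2}.
\]
The first sum is at most $\tilde\Gamma T$. The second telescopes to at most
$\ent(A^\star_\varepsilon)$, because
$\bE[G_t]=\ent(A^\star_\varepsilon\mid H^t)
-\ent(A^\star_\varepsilon\mid H^{t+1})$.
\end{proof}

This completes the proof of the main result. The rest of the paper compares the
two constructions and derives consequences. For that purpose, let
\[
  f_t(a)\coloneqq\bE_t[\mu(a,\Theta)],\qquad
  g_t(a)\coloneqq\mi_t(A^\star_\varepsilon;R(a)).
\]
If an action $A$ is independent of $\Theta$ given $H^t$, then conditioning on
$A$ gives
\begin{equation}\label{eq:average}
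\begin{aligned}
  \bE_t[R(A)]&=\bE_t[f_t(A)],\\
  \mi_t(A^\star_\varepsilon;A,R(A))&=\bE_t[g_t(A)].
\end{aligned}
\end{equation}

\begin{remark}[Two-point sampling functions are covered]
In~\cite{dong,infinite}, $\phi_t(k)$ takes at most two values in the $k$th
cell, chosen so that the means of $f_t$ and $g_t$ are no larger than
under~\eqref{eq:resample}. Averaging over $k$ and using~\eqref{eq:average}
gives $\tilde G_t\le G_t$ and $\bE_t[R(\tilde A_t)]\le\bE_t[R(A_t)]$. Together
with~\eqref{eq:partition}, this yields~\eqref{eq:requirements}. Thus
Theorem~\ref{thm:main} applies to every such function, with its own information
ratio.
\end{remark}

\begin{remark}[Bounds for finitely many actions still apply]
Unlike a two-point law, the law in~\eqref{eq:resample} may have infinite
support. Still, it suffices to bound the information ratio for $K$ actions at a
time. For $c\in\cA_1\times\dots\times\cA_K$, let $\tilde\Delta_t(c)$ and
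$\tilde G_t(c)$ correspond to the deterministic map $k\mapsto c_k$. By
independence and~\eqref{eq:average},
\[
  \tilde\Delta_t=\bE_t[\tilde\Delta_t(\phi_t)],\qquad
  \tilde G_t=\bE_t[\tilde G_t(\phi_t)].
\]
If $\tilde\Delta_t(c)^2\le\gamma\,\tilde G_t(c)$ for every $c$, Jensen's
inequality therefore gives $\tilde\Gamma_t\le\gamma$. A similar averaging
argument appears in~\cite[Lemma~7.1]{li}.
\end{remark}

\begin{corollary}
Suppose that $\mu(\cdot,\theta)$ is $L$-Lipschitz on the metric space
$(\cA,\rho)$ for every $\theta$, and partition $\cA$ into $K$ cells of diameter
at most $\delta$. If the sampling functions~\eqref{eq:resample} satisfy
$\frac1T\sum_{t=1}^T\bE[\tilde\Gamma_t]\le\tilde\Gamma$, then
\[
  \Reg\le\sqrt{\tilde\Gamma\,T\log K}+L\delta T.
\]
\end{corollary}

\begin{proof}
Condition~\eqref{eq:partition} holds with $\varepsilon=L\delta$, and
$\ent(A^\star_\varepsilon)\le\log K$.
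\end{proof}

Let $\cN(\cA,\rho,r)$ be the least number of closed balls of radius $r$ that
cover $\cA$. One can take $K\le\cN(\cA,\rho,\delta/2)$ above. In
\cite[Corollary~1]{infinite} the covering number is taken at scale $\delta$,
although a ball of radius $\delta$ may have diameter $2\delta$. For linear
bandits, the identity~\eqref{eq:gap} lets us avoid this factor of two.

\section{Application to linear bandit problems}

Let $\cA\subset\bR^d$ be compact, let $\mu(a,\theta)=\langle a,\theta\rangle$,
and let the rewards lie in $[-1,1]$. We take $\|\theta\|_2\le1$ on $\cO$, which
is the normalization behind the $1$-Lipschitz property used
in~\cite{infinite}. The following is~\cite[Proposition~3]{infinite}.

\begin{proposition}\label{prop:linear}
For every $\varepsilon>0$, TS satisfies
\[
  \Reg\le\sqrt{2dT\log\cN(\cA,\|\cdot\|_2,\varepsilon)}+\varepsilon T.
\]
\end{proposition}

\begin{proof}
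Partition $\cA$ into at most $\cN(\cA,\|\cdot\|_2,\varepsilon)$ cells, each
contained in a ball of radius $\varepsilon$, and use~\eqref{eq:resample}. The
identities $\tilde G_t=G_t$ and~\eqref{eq:gap} were proved
without~\eqref{eq:partition}, so they hold here. By Theorem~\ref{thm:main}, it
remains to show that $\Delta_t-\tilde\Delta_t\le\varepsilon$ and
$\tilde\Gamma_t\le2d$.

Given $H^t$ and $A^\star_\varepsilon$, the action $\tilde A^\star_t$ is
independent of $\Theta$ and has mean
$\bar A\coloneqq\bE_t[A^\star\mid A^\star_\varepsilon]$. By~\eqref{eq:gap},
\[
  \Delta_t-\tilde\Delta_t=\bE_t[\langle A^\star-\bar A,\Theta\rangle]
  \le\bE_t[\|A^\star-\bar A\|_2^2]^{1/2}\le\varepsilon,
\]
since in each cell the conditional mean has no larger mean squared error than
the center of the enclosing ball.

For the ratio, we adapt the argument of~\cite{russo} for linear bandits. Let
\[
  M\coloneqq\bE_t[\Theta\mid A^\star_\varepsilon]-\bE_t[\Theta],\qquad
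  S\coloneqq\bE_t[\tilde A_t\tilde A_t^\top].
\]
Given $H^t$, the action $\tilde A_t$ is independent of $\Theta$ and has the law
of $\tilde A^\star_t$. With the conditional independence above, this gives
$\tilde\Delta_t=\bE_t[\langle\tilde A^\star_t,M\rangle]$.

By Pinsker's inequality, two laws on $[-1,1]$ whose means differ by $x$ have
relative entropy at least $x^2/2$. Conditioning on $A^\star_\varepsilon$ shifts
the mean of $R(a)$ by $\langle a,M\rangle$, so
$g_t(a)\ge\frac12\bE_t[\langle a,M\rangle^2]$. Then~\eqref{eq:average} gives
$\tilde G_t\ge\frac12\bE_t[M^\top SM]$.

Finally, $\tilde A^\star_t$ has second moment matrix $S$, so it lies in the
range of $S$ almost surely. Writing $S^+$ for the pseudoinverse, the
Cauchy--Schwarz inequality gives
\begin{align*}
  \tilde\Delta_t^2
  &\le\bE_t[(\tilde A^\star_t)^\top S^+\tilde A^\star_t]\;\bE_t[M^\top SM]\\
  &=\operatorname{rank}(S)\,\bE_t[M^\top SM]\le2d\,\tilde G_t.\qedhere
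\end{align*}
\end{proof}

Choosing $\varepsilon$ gives~\cite[Corollary~2]{infinite}.

\begin{corollary}
If in addition $\cA$ is contained in the Euclidean unit ball, then
\[
  \Reg\le2d\sqrt{T\log\Big(\sqrt2+\frac{4\sqrt T}{d}\Big)}.
\]
\end{corollary}

\begin{proof}
A maximal $\varepsilon$-separated subset of $\cA$ is an $\varepsilon$-net, and
comparing volumes shows that it has at most $(1+2/\varepsilon)^d$ points. Take
$\varepsilon=d\sqrt{(\log2)/T}$ in Proposition~\ref{prop:linear} and use
$\sqrt x+\sqrt y\le\sqrt{2(x+y)}$ to get
\[
  \Reg\le2d\sqrt{T\log\big(\sqrt2+2\sqrt2/\varepsilon\big)}.
\]
Since $\log2\ge1/2$, we have $2\sqrt2/\varepsilon\le4\sqrt T/d$.
\end{proof}

\section{Conclusion}

We proved the regret bound of~\cite{infinite} without the two-point lemma. When
the representative of each cell is a posterior sample from that cell, the
compressed action has the same law as the TS action. The two information gains
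are then equal, and the two regrets differ by at most the distortion of the
partition. The argument is the same for finite and infinite action spaces, and
it retains the constants of~\cite{infinite} for linear bandits.

\end{document}
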